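# Privacy Need Only Cost Sample Size: Optimal Fairness of Private Ensembles over Finite Record Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Private teacher ensembles split $n$ sensitive records among $k$ teachers and publish a noisy version of their votes. The noise is known to harm some groups more than others. This paper asks how much of that harm is forced by privacy. It answers the question for arbitrary training algorithms when each record takes one of $N$ values; under label privacy, $N$ is just the number of classes.

For a fixed number of classes, the paper gives an $\epsilon$-differentially private mechanism that, on every dataset and with high probability, reproduces the vote shares of $m$ given individuals to within $O\big(\sqrt{\log(nN)\log(km)/(\epsilon k)}\big)$. The same bound holds for the excess risk of every group of these individuals, however small. The rate is optimal for pure privacy once $\epsilon k$ exceeds a constant and both $m$ and $Nn/k$ exceed fixed polynomials in $k$. Earlier general methods need $k$ polynomial in $m$ or in $n/k$.

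The mechanism outputs a synthetic training set and need not know the training algorithm. For i.i.d. data, every algorithm with a short description gives each individual nearly the same outcome probabilities on this set as on $n/k$ real records, with $\epsilon k$ polylogarithmic in $nN$. In this sense, privacy need have no disparate impact beyond that of a smaller sample. The results are information-theoretic: the mechanism takes exponential time.

## 1 Introduction

Models trained on personal records inform decisions about credit, employment and health. Differential privacy (DP) [Dwork et al., 2006] limits what such a model reveals about any one record. Its cost in accuracy, however, is often borne unequally by different groups [Bagdasaryan et al., 2019].

Tran and Fioretto [2023] studied this effect for the Private Aggregation of Teacher Ensembles (PATE) [Papernot et al., 2018], in which $k$ teachers are trained on $s=n/k$ records each and vote on $m$ public points. They compared the noisy ensemble with its noiseless twin, group by group. They traced the disparities to quantities such as the ensemble size, the input norms and the distance to the decision boundary, and they proposed soft labels as a remedy. *Their analysis leaves open whether these disparities are a consequence of privacy or only of the way the votes are perturbed.*

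There is a reason to expect the former. One record can change all $m$ votes of its teacher, and an aggregator that hides a whole vector of votes needs roughly $\sqrt m$ teachers [Bun et al., 2014]. With fewer teachers, noise decides some individuals' outcomes. With that many, each teacher may see too little of a small group to serve it.

This paper shows that the dilemma can be avoided, whatever the teachers compute. The starting point is that a teacher's training set has fewer than $sN$ neighbors. The mechanism fits a probability model to the $k$ training sets and keeps that model smooth across neighbors. It then pays for privacy once, however many votes it has to correct.

The contributions are as follows. **(1)** For finite record domains, the paper constructs a pure DP ensemble that matches the non-private one on any prescribed family of yes/no audits. Its fairness gap over all groups grows only logarithmically with $m$, $n$ and $N$ (Theorem 1, Corollary 1). **(2)** It proves a matching lower bound for pure DP when $\epsilon k$ exceeds a constant and $m$ and $sN$ are polynomially larger than $k$ (Theorem 2). **(3)** For i.i.d. data on a finite domain, it derives one private synthetic training set that can stand in for a real sample of size $n/k$ for every briefly described algorithm (Corollary 2). **(4)** It removes the dependence on $N$ for i.i.d. data whose feature distribution is public (Theorem 3). **(5)** It shows that robustness certified by teacher agreement protects an individual's prediction, whereas robustness to data changes alone does not (Corollary 3, Proposition 1).

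The upper bounds need no convexity, stability or accuracy assumption on the teachers, and no group labels. They describe what is possible with unlimited computation.

## 2 Related Work

Cummings et al. [2019] showed that pure privacy and exact fairness are incompatible with nontrivial accuracy. Sanyal et al. [2022] showed that private learners must neglect parts of a long-tailed population. Both findings are consistent with this paper, whose guarantee is approximate and is relative to a smaller non-private sample.

PATE is an instance of subsample-and-aggregate [Nissim et al., 2007]. Its cost can be reduced when few queries are contested [Bassily et al., 2018; Dwork and Feldman, 2018] or when the labels come from a class of bounded VC dimension [Yan, 2026]. Private PAC learners, most recently that of Moran and Yan [2026], guarantee average accuracy for a hypothesis class. They do not reproduce how a given algorithm treats each individual.

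For arbitrary teachers and data, the closest earlier approach treats each training set as one element of a universe of size $N^s$ and runs private multiplicative weights [Hardt and Rothblum, 2010; Feldman and Steinke, 2017]. The table gives the number of teachers that suffices for a small constant error on all $m$ binary vote shares.

| Method | Privacy | Teachers $k$ |
|---|---|---|
| Gaussian noise on the votes | $(\epsilon,\delta)$ | $\tilde O(\sqrt m/\epsilon)$ |
| Multiplicative weights on training sets | $(\epsilon,\delta)$ | $\tilde O(\sqrt{s\log N}\,\log m/\epsilon)$ |
| This paper | $\epsilon$ | $O(\log(nN)\log(km)/\epsilon)$ |

Compared with the second row, the total sample size $ks$ falls from $s^{3/2}$ to $s$, up to logarithmic factors.

The case $s=1$ is the release of linear queries. There, the square-root rate under pure DP was asked for by Nikolov and Ullman [2021] and, to the author's knowledge, first proved by Fitzsimons [2026]. No novelty is claimed for that case. The new point is that arbitrary functions of $s$ records cost only an additive $\log s$ next to $\log N$.

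Several ingredients are borrowed. The mechanism is an exponential mechanism [McSherry and Talwar, 2007] over sequences of multiplicative updates, and mixing after each update is the fixed-share idea of Herbster and Warmuth [1998]. The lower bound reduces to a packing argument for linear queries [Hardt and Talwar, 2010; Hardt, 2011]. Theorem 3 combines a bounded density ratio [Haghtalab et al., 2020] with a Lipschitz extension [Kasiviswanathan et al., 2013].

## 3 Preliminaries: Differential Privacy

Two datasets of the same public size are *adjacent* if they differ in one record. Throughout, $0<\epsilon\le1$.

**Definition 1** [Dwork et al., 2006]. A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]$ for all adjacent $D,D'$ and all sets $O$ of outputs.

For datasets that differ in $r$ records, the factor becomes $e^{\epsilon r}$ (*group privacy*).

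Suppose a score $U_D(\omega)$ on a countable set changes by at most $\Lambda$ between adjacent datasets, and let $\nu(\omega)$ be data-independent weights. The *exponential mechanism* samples $\omega$ with probability proportional to $\nu(\omega)\exp(\epsilon U_D(\omega)/(2\Lambda))$. It is $\epsilon$-DP whenever these numbers have a finite positive sum.

Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$. The proofs use Pinsker's inequality, $\mathrm{kl}(a\|p)\ge2(a-p)^2$, and the Donsker–Varadhan inequality, $\mathbb E_GF\le\mathrm{KL}(G\|\pi)+\ln\mathbb E_\pi e^F$.

## 4 Problem Settings and Goals

The private dataset $D\in\mathcal Z^n$ is split by position into blocks $D_1,\dots,D_k$ of $s$ records each. Except in Theorem 3, $\mathcal Z$ is finite, of size $N\ge2$. Teacher $j$ is an arbitrary public map $T_j$ from $\mathcal Z^s$ to classifiers $\mathcal X\to\mathcal Y=[C]$. A random seed may be built into $T_j$. The model covers two settings:

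- *Record privacy.* Here $\mathcal Z=\mathcal X\times\mathcal Y$, so $\log_2N$ is the bit length of a record.
- *Label privacy.* Here $\mathcal Z=\mathcal Y$ and the features of block $j$ are built into $T_j$. Then $N=C$, whatever the feature space.

Let $\Omega=[k]\times\mathcal Z^s$. Each $u=(j,S)\in\Omega$ determines a model $f_u=T_j(S)$. The true teachers correspond to $u_j=(j,D_j)$, and $P_D$ denotes the uniform distribution on $u_1,\dots,u_k$. The *soft label* of $x$ is the vector of vote shares
$$\alpha_c(x)=P_D\{u:f_u(x)=c\}.$$

**Privacy.** A *private ensemble* is an $\epsilon$-DP mechanism that outputs a distribution $Q$ on $\Omega$. Its student is $f_u$ with $u\sim Q$, that is, the unmodified training algorithm run on a synthetic block. Its soft labels are $\tilde\alpha_c(x)=Q\{u:f_u(x)=c\}$. Once $Q$ is released, any number of students can be drawn and published at no further privacy cost.

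**Fairness.** Let $\bar D\subseteq\mathcal X$ be a public set of $m$ feature vectors. If $\mathcal X$ is finite, one may take $\bar D=\mathcal X$, and then no public data is needed. A *group* is any distribution $G$ on $\bar D\times\mathcal Y$. Its *excess risk* is the expected 0/1 loss of the student minus the mean 0/1 loss of the teachers:
$$R(G)=\mathbb E_{(x,y)\sim G}\big[\alpha_y(x)-\tilde\alpha_y(x)\big].$$

**Definition 2.** The *fairness gap* and the *vote deviation* are
$$\xi=\max_{G,G'}\big(R(G)-R(G')\big),\qquad \Delta=\max_{x\in\bar D,\;c\in\mathcal Y}|\alpha_c(x)-\tilde\alpha_c(x)|.$$

This adapts the measure of Tran and Fioretto in two ways. The reference is the noiseless ensemble itself, and the maximum ranges over all groups, including single individuals. Always $\xi\le2\Delta$, with equality when $C=2$.

An *audit* is any subset $A\subseteq\Omega$, and so expresses any yes/no property of a trained model. Examples are "the model assigns class $c$ to $x$", "the model is correct on a whole neighborhood of $x$", and "the model passes a given parity test".

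## 5 Fairness Analysis: Roadmap

This section states the main bound. Sections 6 and 7 examine how it depends on the algorithm's parameters and on the data, and Section 8 describes the mechanism that attains it. Accuracy and lower bounds are proved in Appendix A, and privacy in Appendix B.

**A fairness bound.** Fix a countable family of audits $(A_i)_{i\in I}$ and a public distribution $\pi$ on $I$.

**Theorem 1.** *Let $|\mathcal Z|=N<\infty$ and $\Lambda=\ln(3nN)$. There is an $\epsilon$-DP private ensemble such that, for every dataset $D$,*
$$\mathbb E\sum_{i\in I}\pi(i)\exp\Big(\frac{\epsilon k}{2\Lambda}\,\mathrm{kl}\big(P_D(A_i)\,\|\,Q(A_i)\big)\Big)\le6k.\tag{1}$$
*Consequently, with probability at least $1-\beta$, all distributions $G$ on $I$ satisfy*
$$\mathbb E_{i\sim G}\big|P_D(A_i)-Q(A_i)\big|\le\sqrt{\frac{\Lambda}{\epsilon k}\Big(\mathrm{KL}(G\|\pi)+\ln\frac{6k}\beta\Big)}.\tag{2}$$
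*For each fixed $G$, the expectation of the left side obeys (2) with $\beta=1$.*

Taking the $mC$ audits $\{u:f_u(x)=c\}$, uniform $\pi$ and point masses $G$ gives the following.

**Corollary 1** (Theorem 1). *For finite $\mathcal Z$ and arbitrary teachers, there is an $\epsilon$-DP private ensemble that, on every dataset and with probability at least $1-\beta$, satisfies*
$$\Delta\le\Delta_0:=\sqrt{\frac{\ln(3nN)\,\ln(6kmC/\beta)}{\epsilon k}}\qquad\text{and}\qquad\xi\le2\Delta_0.$$

The bound involves no group sizes, input norms, gradients or regularization. The remaining factors are the ensemble size (**A₁**), the training algorithm (**A₂**), the record domain (**D₁**) and, for hard labels, the teachers' agreement (**D₂**).

## 6 Algorithm's Parameters

**A₁: The impact of the ensemble size $k$.** By Corollary 1, polylogarithmically many teachers make the gap a small constant. The next result shows that the whole trade-off, including both logarithms, is the right one.

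**Theorem 2.** *Let $C=2$, $\epsilon k\ge32$, $m\ge k^6$ and $s(N-1)\ge2^{32}k^2$. There is a training map, common to all teachers, with the following property. For every $\epsilon$-DP mechanism that estimates the $m$ soft labels, there is a dataset on which, with probability more than $1/2$,*
$$\Delta\ge c_0\min\Big\{1,\sqrt{\frac{\ln(nN)\,\ln m}{\epsilon k}}\Big\},$$
*where $c_0>0$ is an absolute constant.*

The proof embeds a hard instance of linear queries into the neighbors of a single block. Since $\xi=2\Delta$ for two classes, Corollary 1 and Theorem 2 determine the worst-case fairness gap in this range up to a constant factor.

**A₂: The impact of the training algorithm.** The training algorithm enters Theorem 1 only through the audits. It can therefore be made part of the audit, and one release then serves many algorithms. Below, a *test* is a function $\phi:\mathcal Z^s\to[0,1]$, such as the acceptance probability of a randomized program.

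**Corollary 2** (Theorem 1). *Let $\mathcal Z$ be finite. Let $\Phi$ be a countable family of tests with a prefix-free binary code, in which $\phi$ has length $|\phi|$. There is one $\epsilon$-DP mechanism that maps $D\in\mathcal Z^n$ to $\tilde S\in\mathcal Z^s$ such that, for every distribution $\Pi$ on $\mathcal Z$ and every $\phi\in\Phi$,*
$$\Big|\mathbb E_{D\sim\Pi^n,\,\tilde S}\,\phi(\tilde S)-\mathbb E_{S\sim\Pi^s}\,\phi(S)\Big|\le\frac1k+\sqrt{\frac{\ln(3nN)\,(|\phi|+\ln 6k)}{\epsilon k}}.$$

For fairness, take $\mathcal Z=\mathcal X\times\mathcal Y$ and any countable family of randomized training algorithms $\mathcal A$ with prefix-free descriptions. Consider the tests "train $\mathcal A$ and report whether the model assigns $y$ to $x$". They have length $|\mathcal A|+\lceil\log_2N\rceil$. To reach accuracy $\gamma$ for all algorithms of length at most $L$, it suffices to take
$$k=O\Big(\frac{\log(nN)\,(L+\log(nN))}{\epsilon\gamma^2}\Big).$$
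If the algorithm is known in advance, then $L=0$.

*Every individual then receives every prediction with the same probability, up to $\gamma$, as under non-private training on $n/k$ real records.* The expected error, false positive rate and selection rate of every group are therefore preserved up to $\gamma$. Tests that inspect a neighborhood of $x$ give the same conclusion for every group's adversarially robust accuracy. No bound on the model size or running time of $\mathcal A$ is needed.

## 7 Data Properties

**D₁: The impact of the record domain.** Under label privacy, the features play no role in Theorem 1. Under record privacy, the bound pays for the bit length of a record. For i.i.d. data, a public reference distribution removes this cost.

**Theorem 3.** *Let $\mathcal Z$ be countable and let $\mu$ be a public distribution with full support on $\mathcal Z$. Fix $\kappa\ge1$, $\beta\in(0,1)$ and $M$ audits. There is a private ensemble, $\epsilon$-DP on all datasets, with the following property. If $D\sim\Pi^n$ and $\Pi(z)\le\kappa\mu(z)$ for all $z$, then with probability at least $1-2\beta$ every one of the audits satisfies*
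$$|P_D(A)-Q(A)|\le\sqrt{\frac{\ln(33\kappa n^2kM/\beta)\,\ln(6kM/\beta)}{\epsilon k}}.$$

Suppose the feature distribution is public and $\mathcal X$ is its support. Let $\mu$ attach a uniform label to a random feature vector. Then $\kappa=C$, however the labels depend on the features. Both features and labels are protected, and the dimension does not appear in the bound.

**D₂: The impact of the teachers' agreement.** Let $v(x)$ be the teachers' plurality vote, and let $\tilde v(x)$ be a class maximizing $\tilde\alpha_c(x)$.

**Corollary 3** (Theorem 1). *On the event of Corollary 1, the following hold.*

1. *$\tilde v(x)=v(x)$ for every $x\in\bar D$ whose two largest vote counts differ by more than $2k\Delta_0$.*
2. *If $\Delta_0\le1/6$, then on every group the error of $\tilde v$ is at most three times the mean error of the teachers.*

The first item holds however many other individuals are contested. The second has no additive term, so it also preserves very small error rates.

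Tran and Fioretto asked how robustness relates to fairness in private models. Corollary 3 gives an answer for robustness to changes in the training data. Call a prediction *$r$-robust* if replacing at most $r$ records cannot change it. A vote gap larger than $2r$ certifies this property [Levine and Feizi, 2021]. So if $\epsilon$ is constant, $mCN$ is polynomial in $n$ and $k=O(\log^2n)$, a certified radius of $O(\log^2n)$ protects an individual's prediction.

It matters that the certificate comes from an ensemble. The reconstruction attack of Dwork and Yekhanin [2008] yields the following contrast.

**Proposition 1.** *Let $N=2$ and let $n$ be a power of two. There is a learner, trained on all $n$ records and queried at $n(2n+1)$ points, with the following property. If a $1$-DP mechanism reproduces all its $r$-robust predictions with probability at least $0.99$ on every dataset, then $r\ge\sqrt n/4$.*

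## 8 Mitigation Solution

This section defines the mechanism of Theorem 1. Let $\mu$ be uniform on $\mathcal Z$. Give $\Omega$ the base measure $\mathrm{Unif}[k]\times\mu^s$, and identify distributions on $\Omega$ with their densities $q$. Number the coordinates of $\Omega$ as $0,\dots,s$, where coordinate $0$ is the teacher index.

**Smoothing.** Let $\mathsf E_l$ be the operator that averages a function over coordinate $l$ under the base measure. These operators commute. Define
$$K=\prod_{l=0}^s\big((1-\rho)\,\mathrm{Id}+\rho\,\mathsf E_l\big),\qquad\rho=\frac1{2n+1}.$$
Thus $K$ redraws each coordinate with probability $\rho$. Expanding the product shows that, for every density $g$, the function $Kg$ is a density with
$$Kg\ge(1-\rho)^{s+1}g\qquad\text{and}\qquad Kg\ge\rho^{s+1}>0.\tag{3}$$

**Corrections.** A *correction* is a pair $\sigma=(i,a)$ with $i\in I$ and $a\in\{0,\frac1k,\dots,1\}$. To apply it to $q$, let $p$ be the probability of $A_i$ under $q$ and set
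$$g=\frac ap\,q\ \text{ on }A_i,\qquad g=\frac{1-a}{1-p}\,q\ \text{ off }A_i.$$
If $p\in\{0,1\}$, set $g=q$. The result of the correction is $Kg$.

A *word* $\omega$ is a finite sequence of corrections. Let $q_\omega$ be the result of applying them in order to the constant density $1$, and let $Q_\omega$ be the corresponding distribution. Neither depends on the private records.

**Selection.** Give a correction the weight $\nu(i,a)=\pi(i)/(2(k+1))$, and give a word the product of the weights of its corrections. The corrections have total weight $1/2$, so the words have total weight $2$. Score each word by the log-likelihood of the true blocks,
$$U_D(\omega)=\sum_{j=1}^k\ln q_\omega(u_j).$$
With $\eta=\epsilon/(2\Lambda)$, draw one word according to
$$\Pr[\hat\omega=\omega]\;\propto\;\nu(\omega)\,e^{\eta U_D(\omega)},\tag{4}$$
and release $Q=Q_{\hat\omega}$. The distribution (4) is well defined because $0<q_\omega\le|\Omega|$.

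The analysis rests on three lemmas. The first says that smoothing limits the influence of a record, even for unstable teachers and long words.

**Lemma 1.** *For every word $\omega$ and all adjacent $D,D'$, $\;|U_D(\omega)-U_{D'}(\omega)|\le\Lambda$.*

The second says that a failed audit offers a gain proportional to $k$, while smoothing costs at most one unit in total.

**Lemma 2.** *For every word $\omega$ and every $i\in I$, the correction $\sigma=(i,P_D(A_i))$ satisfies*
$$U_D(\omega\sigma)-U_D(\omega)\ge k\cdot\mathrm{kl}\big(P_D(A_i)\,\|\,Q_\omega(A_i)\big)-1.$$

The third says that a sampled word leaves no large gain unused. It takes the place of a composition theorem.

**Lemma 3.** *Let $U$ be any real-valued score on words that is bounded above, and draw $\hat\omega$ as in (4). Then*
$$\mathbb E\sum_\sigma\nu(\sigma)\,e^{\eta(U(\hat\omega\sigma)-U(\hat\omega))}\le1.$$

The $\sqrt m$ lower bound for aggregating votes does not apply here, because the mechanism uses more than the votes. It also uses how the teachers would have voted on other training sets.

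## 9 Discussion, Limitations, and Conclusions

The results separate two effects of privacy. One is a smaller effective sample. The other is the additional distortion of individual outcomes caused by noisy voting. On finite record domains, the second effect can be made small for everyone while the first is held to a polylogarithmic factor over $\epsilon$.

Several limitations remain.

- The reference model is trained on $n/k$ records. A smaller sample can itself hurt rare groups more than common ones, and nothing here removes that effect.
- The mechanism sums over all possible blocks. If one-way functions exist, no general method can be polynomial in the record length, even for $s=1$ [Ullman, 2013]. Whether label privacy admits an efficient version is open.
- The audits and their weights are fixed before the data are seen.
- Theorem 2 concerns pure DP and worst-case data. Approximate DP may allow a smaller power of $\log(nN)$.
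- Theorem 3 assumes that the reference distribution is known exactly.

Subject to these limits, a large disparity between a private model and its non-private twin on the smaller sample is a property of the mechanism used, and is not required by differential privacy.

## Ethical Statement

The mechanism reproduces the behavior of a non-private algorithm, including any bias in that algorithm or its data. A small fairness gap means that privacy added little disparity. It does not certify that the resulting decisions are fair.

## References

- E. Bagdasaryan, O. Poursaeed, V. Shmatikov. Differential privacy has disparate impact on model accuracy. NeurIPS, 2019.
- R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS, 2018.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. UMAP Adjunct, 2019.
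- C. Dwork, V. Feldman. Privacy-preserving prediction. COLT, 2018.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.
- V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017.
- J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026.
- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. NeurIPS, 2020.
- M. Hardt. *A Study of Privacy and Fairness in Sensitive Data Analysis.* PhD thesis, Princeton, 2011.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
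- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.
- A. Levine, S. Feizi. Deep partition aggregation: provable defenses against general poisoning attacks. ICLR, 2021.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- A. Nikolov, J. Ullman. Open problem: optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.
- K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
- N. Papernot, S. Song, I. Mironov, A. Raghunathan, K. Talwar, Ú. Erlingsson. Scalable private learning with PATE. ICLR, 2018.
- A. Sanyal, Y. Hu, F. Yang. How unfair is private learning? UAI, 2022.
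- C. Tran, F. Fioretto. On the fairness impacts of private ensembles models. IJCAI, 2023.
- J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC, 2013.
- C. Yan. Private prediction via shrinkage. arXiv:2602.05219, 2026.

## A Missing Proofs

### Proof of Lemma 2

Write $q=q_\omega$, $a=P_D(A_i)$ and $p=Q_\omega(A_i)$, and let $g$ be as in the definition of the correction. First,
$$\sum_{j=1}^k\ln\frac{g(u_j)}{q(u_j)}=k\cdot\mathrm{kl}(a\|p).$$
If $0<p<1$, this holds because exactly $ka$ of the points $u_j$ lie in $A_i$. If $p\in\{0,1\}$, then $A_i$ is empty or all of $\Omega$, since $Q_\omega$ has full support. In that case $a=p$ and both sides vanish.

By (3) and $k(s+1)\le2n$,
$$\sum_{j=1}^k\ln\frac{(Kg)(u_j)}{g(u_j)}\ge2n\ln(1-\rho)=-2n\ln\Big(1+\frac1{2n}\Big)\ge-1.$$
Adding the two displays proves the lemma. ∎

### Proof of Lemma 3

Since $\nu(\omega\sigma)=\nu(\omega)\nu(\sigma)$, equation (4) gives
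$$\Pr[\hat\omega=\omega]\;\nu(\sigma)\,e^{\eta(U(\omega\sigma)-U(\omega))}=\Pr[\hat\omega=\omega\sigma].$$
Distinct pairs $(\omega,\sigma)$ give distinct words $\omega\sigma$. The sum over all pairs is therefore at most $1$. ∎

### Proof of Theorem 1

Privacy is proved in Appendix B. Let $V$ be the sum inside the expectation in (1).

In Lemma 3, keep only the corrections $(i,P_D(A_i))$, one for each $i$, and bound their gains by Lemma 2. This gives
$$\frac{e^{-\eta}}{2(k+1)}\,\mathbb EV\le1.$$
Since $\eta\le1/(2\ln6)$, we have $e^\eta<3/2$. Hence $\mathbb EV\le3(k+1)\le6k$, which is (1).

For every $G$, the inequalities of Jensen, Pinsker and Donsker–Varadhan give
$$2\eta k\Big(\mathbb E_{i\sim G}|P_D(A_i)-Q(A_i)|\Big)^2\le\eta k\;\mathbb E_{i\sim G}\,\mathrm{kl}\big(P_D(A_i)\|Q(A_i)\big)\le\mathrm{KL}(G\|\pi)+\ln V.$$
By Markov's inequality, $V\le6k/\beta$ with probability at least $1-\beta$. As $2\eta=\epsilon/\Lambda$, this proves (2). For fixed $G$, take expectations in the last display and apply Jensen's inequality to the square and to $\ln V$. ∎

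### Proof of Corollary 2

Use the audits $A_{\phi,t}=\{(j,S):\phi(S)\ge t/k\}$ for $\phi\in\Phi$ and $t\in[k]$. By Kraft's inequality, there is a distribution $\pi$ with $\pi(\phi,t)\ge2^{-|\phi|}/k$. Run the mechanism of Theorem 1, draw $(j,\tilde S)\sim Q$, and output $\tilde S$. This is post-processing, so it is $\epsilon$-DP.

Fix $\phi$ and let $G$ be uniform on $\{\phi\}\times[k]$, so that $\mathrm{KL}(G\|\pi)\le|\phi|$. The average over $t$ of the indicators of $A_{\phi,t}$ is $\lfloor k\phi\rfloor/k$, which lies in $(\phi-1/k,\phi]$. The last statement of Theorem 1 therefore gives, for every $D$,
$$\Big|\mathbb E[\phi(\tilde S)\mid D]-\frac1k\sum_{j}\phi(D_j)\Big|\le\frac1k+\sqrt{\frac{\Lambda(|\phi|+\ln6k)}{\epsilon k}}.$$
Average over $D$, using $D_j\sim\Pi^s$. ∎

### Proof of Theorem 2

*Parameters.* Put $W=s(N-1)$ and
$$b=\min\{\lfloor\log_2(W/k)\rfloor,\lfloor\epsilon k\rfloor\},\qquad\ell=\min\{\lfloor\log_2(m/k^5)\rfloor,\lfloor\epsilon k/b\rfloor\}.$$
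The hypotheses give $b\ge32$, $\ell\ge1$ and $\ell b\le\epsilon k$. Let $w$ be the power of two in $[16\epsilon k/(\ell b),\,32\epsilon k/(\ell b))$, and let $t=\ell w$. Then
$$w\ge16,\qquad t\le k,\qquad tb\ge16\epsilon k.$$

If either minimum is attained by its second term, then $\ell b\ge\epsilon k/2$. Otherwise $b\ge\frac14\log_2W$ and $\ell\ge\frac1{12}\log_2m$. Since $nN\le2kW\le W^2$, in all cases
$$\ell b\ge c_1\min\{\epsilon k,\ \ln(nN)\ln m\}\tag{5}$$
for an absolute constant $c_1>0$.

*The teachers.* Fix a block $S^0$. It has $W\ge t2^b$ neighbors. Give $t2^b$ of them distinct names $(i,j,z)\in[\ell]\times[w]\times\{\pm1\}^b$.

Let $\mathcal H$ be a list of $w^4$ vectors in $\{\pm1\}^w$ whose coordinates are uniform and 4-wise independent when $h$ is drawn uniformly from the list. One can take one bit of each value of a polynomial of degree at most three over $\mathbb F_w$. For $a\in\mathbb R^w$ we have $\mathbb E\langle h,a\rangle^2=\|a\|_2^2$ and $\mathbb E\langle h,a\rangle^4\le3\|a\|_2^4$. Hölder's inequality then gives
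$$\mathbb E|\langle h,a\rangle|\ge\|a\|_2/\sqrt3.\tag{6}$$

There are $bw^42^\ell\le k^52^\ell\le m$ triples $(r,h,\tau)\in[b]\times\mathcal H\times\{\pm1\}^\ell$. Identify them with distinct points of $\bar D$. A teacher trained on the block named $(i,j,z)$ votes for class $1$ at $(r,h,\tau)$ exactly when $\tau_ih_jz_r=1$. All other values of the training map are arbitrary.

*The datasets.* Let $\mathbf z=(z^{ij})_{i\in[\ell],j\in[w]}\in\{\pm1\}^{tb}$. The dataset $D_{\mathbf z}$ has $\lfloor k/t\rfloor\ge k/(2t)$ copies of each block $(i,j,z^{ij})$, and its remaining blocks equal $S^0$. It differs in at most $k$ records from $D^0=(S^0,\dots,S^0)$.

Suppose $\mathbf z$ and $\mathbf z'$ differ in at least $tb/4$ entries. Define $a^{ir}\in\{0,\pm1\}^w$ by $a^{ir}_j=(z_r^{ij}-z_r'^{\,ij})/2$. At $(r,h,\tau)$, the soft labels of the two datasets differ by
$$\frac{\lfloor k/t\rfloor}k\sum_{i}\tau_i\langle h,a^{ir}\rangle.$$
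Maximize over $\tau$ and average over $r$ and $h$. By (6) and $\|a^{ir}\|_2\le\sqrt w$, at some point of $\bar D$ the difference is at least
$$\frac1{2tb}\sum_{i,r}\frac{\|a^{ir}\|_2}{\sqrt3}\ge\frac1{2tb\sqrt{3w}}\sum_{i,r}\|a^{ir}\|_2^2\ge\frac1{8\sqrt{3w}}>\frac1{14\sqrt w}.$$

*Packing.* By Hoeffding's inequality, a Hamming ball of radius $tb/4$ contains at most a fraction $e^{-tb/8}$ of the cube. Greedy selection thus gives at least $e^{tb/8}\ge e^{2\epsilon k}$ arrays $\mathbf z$ at pairwise distance at least $tb/4$.

Suppose a mechanism has $\Delta\le1/(28\sqrt w)$ with probability at least $1/2$ on each of the corresponding datasets. The sets of successful outputs are pairwise disjoint. By group privacy, each has probability at least $e^{-\epsilon k}/2$ on input $D^0$. These probabilities sum to at least $e^{\epsilon k}/2>1$, a contradiction.

Hence on some dataset, with probability more than $1/2$,
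$$\Delta>\frac1{28\sqrt w}\ge\frac1{28}\sqrt{\frac{\ell b}{32\epsilon k}}.$$
Inequality (5) completes the proof. ∎

### Proof of Theorem 3

Define $K$ and $q_\omega$ as in Section 8, using the given $\mu$ and uniform $\pi$. Each $q_\omega$ is positive and, by induction, bounded. The proof of Lemma 2 is unchanged. Put
$$B=\ln(11\kappa nkM/\beta),\qquad\Lambda'=B+\ln(3n),\qquad\eta=\epsilon/(2\Lambda').$$
For $J\subseteq\{1,\dots,s\}$, let $\mathsf E_J=\prod_{l\in J}\mathsf E_l$. Replace the log-likelihood by the truncated score
$$\psi_\omega(u)=\min_{J\subseteq\{1,\dots,s\}}\big[\ln(\mathsf E_Jq_\omega)(u)+B|J|\big],\qquad U'_D(\omega)=\sum_j\psi_\omega(u_j).$$
Taking $J=\emptyset$ gives $\psi_\omega\le\ln q_\omega$. Taking $J=\{1,\dots,s\}$ gives $\psi_\omega\le\ln k+Bs$, so $U'_D$ is bounded above. Draw $\hat\omega$ by (4) with score $U'_D$. Appendix B shows that this draw is $\epsilon$-DP.

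*The truncation is rarely active.* Fix a correction $\sigma$, a teacher $j$ and a nonempty $J$. Call the pair $(\omega,D)$ *bad* if
$$q_{\omega\sigma}(u_j)>e^{B|J|}\,(\mathsf E_Jq_{\omega\sigma})(u_j).$$
Let $\hat\omega'$ be the output of the mechanism after the records of block $j$ at positions $J$ are replaced by a fixed value. By group privacy,
$$\Pr[(\hat\omega,D)\text{ is bad}]\le e^{\epsilon|J|}\Pr[(\hat\omega',D)\text{ is bad}].$$
The original records at those positions are independent of $\hat\omega'$ and of the other records, and their joint law is at most $\kappa^{|J|}\mu^{|J|}$. Markov's inequality under $\mu^{|J|}$ bounds the probability on the right by $(\kappa e^{-B})^{|J|}$.

Put $\theta=e\kappa e^{-B}$, so that $s\theta\le1$. Summing over the $(k+1)M$ corrections, the $k$ teachers and the nonempty sets $J$, the probability that any bad event occurs is at most
$$(k+1)Mk\big((1+\theta)^s-1\big)\le2k^2M\cdot2s\theta=4e\kappa nkMe^{-B}\le\beta.$$

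*Accuracy.* If no bad event occurs, then $U'_D(\hat\omega\sigma)=U_D(\hat\omega\sigma)$ for every $\sigma$. Also $U'_D(\hat\omega)\le U_D(\hat\omega)$. So the inequality of Lemma 2 holds at $\hat\omega$ with $U'_D$ in place of $U_D$.

By Lemma 3 and Markov's inequality, with probability at least $1-\beta$ every $\sigma$ satisfies
$$\eta\big(U'_D(\hat\omega\sigma)-U'_D(\hat\omega)\big)\le\ln\frac{2(k+1)M}\beta.$$
When both conclusions hold, every audit satisfies $\eta k\,\mathrm{kl}(P_D(A)\|Q(A))\le\ln(6kM/\beta)$. Pinsker's inequality gives the stated bound. ∎

### Proof of Corollary 3

Each vote share moves by at most $\Delta_0$, which proves the first item.

For the second, suppose $\tilde v(x)\ne y$. Then $\tilde\alpha_y(x)\le1/2$, so $\alpha_y(x)\le2/3$. Hence $\mathbf 1[\tilde v(x)\ne y]\le3(1-\alpha_y(x))$ for every $(x,y)\in\bar D\times\mathcal Y$. Average this inequality over the group. ∎

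### Proof of Proposition 1

Let $D\in\{\pm1\}^n$ and let $H$ be an $n\times n$ Hadamard matrix. The query points are the pairs $(h,t)$, where $h$ is a row of $H$ and $t\in\{-n,\dots,n\}$. The learner predicts $\mathbf 1[\langle h,D\rangle\ge t]$.

This prediction is $r$-robust when $t\le\langle h,D\rangle-2r$, when $t>\langle h,D\rangle+2r$, and when $t=-n$. Suppose all robust predictions are reproduced, and let $\hat t_h$ be the largest $t$ answered $1$ for row $h$. Then $|\hat t_h-\langle h,D\rangle|\le2r$.

Since $H/\sqrt n$ is orthogonal, $\|H^{-1}\hat t-D\|_2^2\le4r^2$. The signs of $H^{-1}\hat t$ therefore recover all but at most $4r^2$ records.

For uniformly random $D$, any guess computed from a $1$-DP output misses each record with probability at least $1/(1+e)>0.26$. Hence $4r^2+0.01n\ge0.26n$, which gives $r\ge\sqrt n/4$. ∎

## B Privacy Analysis

Both mechanisms are exponential mechanisms with data-independent weights, so it suffices to bound the sensitivity of their scores. Adjacent datasets change a single point $u_j$, in a single coordinate $l\ge1$.

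Every $q=q_\omega$ equals $Kg$ for some density $g$. This includes the empty word, since $K1=1$. The factors of $K$ commute, so $q=(1-\rho)g'+\rho\,\mathsf E_lg'$ for some $g'\ge0$. Applying $\mathsf E_l$ gives $\mathsf E_lq=\mathsf E_lg'$. Therefore
$$q\ge\rho\,\mathsf E_lq.\tag{7}$$

**Proof of Lemma 1.** Let $u$ and $u'$ differ only in coordinate $l\ge1$. Since $\mu$ is uniform on $N$ values, $(\mathsf E_lq)(u)\ge q(u')/N$. By (7),
$$\frac{q(u')}{q(u)}\le\frac N\rho\le3nN.$$
The same holds with $u$ and $u'$ exchanged. Thus $U_D$ has sensitivity at most $\Lambda$, and the mechanism of Theorem 1 is $\epsilon$-DP. ∎

**Privacy in Theorem 3.** Let $u$ and $u'$ differ only in coordinate $l\ge1$. Let $J$ attain the minimum in $\psi_\omega(u)$, and put $J'=J\cup\{l\}$.

Applying $\mathsf E_J$ to (7) gives $\mathsf E_Jq\ge\rho\,\mathsf E_{J'}q$. The function $\mathsf E_{J'}q$ does not depend on coordinate $l$. Hence
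$$\psi_\omega(u')\le\ln(\mathsf E_{J'}q)(u)+B|J'|\le\psi_\omega(u)+\ln\frac1\rho+B\le\psi_\omega(u)+\Lambda'.$$
By symmetry, $U'_D$ has sensitivity at most $\Lambda'$. The mechanism is therefore $\epsilon$-DP on all datasets, whether or not the condition $\Pi\le\kappa\mu$ holds. ∎
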